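**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# Sharp Stepsize Caps for the Steepest Descent Method on Quasiconvex Functions

**Abstract.** Kiwiel and Murty proved that, for a $C^1$ quasiconvex function on $\mathbb R^n$, Armijo's steepest descent method with bounded stepsizes either converges to a stationary point or escapes to infinity while approaching an unattained infimum. We let the backtracking start from $H(\|\nabla f(x^k)\|)$, where $H\ge1$ is continuous and nonincreasing, and $\gamma H(\gamma)$ decreases strictly to $0$ as $\gamma\downarrow0$. For each $n\ge2$, their alternative holds for all $C^1$ quasiconvex functions if and only if $\int_0^1H(\gamma)^2d\gamma<\infty$. It holds for all $C^2$ (or all $C^\infty$) ones if and only if $\int_0^1\gamma H(\gamma)^3d\gamma<\infty$. For $H(\gamma)=\max\{1,\gamma^{-q}\}$, these conditions read $q<1/2$ and $q<2/3$. If the set of minimizers is bounded, the critical dimension-free exponent for $C^r$ functions with $r\le6$ is $r/(r+1)$, and every $q<1$ is admissible for $C^\infty$ functions. All our counterexamples are pseudoconvex.

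**Key Words.** Steepest descent methods, quasiconvex functions, Armijo's line search, unbounded stepsizes, counterexamples.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex and continuously differentiable, and let $\alpha\in(0,1)$. We study the iteration

$$x^{k+1}=x^k-t_kg^k,\qquad g^k=\nabla f(x^k),\qquad k=0,1,\ldots, \tag{1}$$

$$t_k=\max\{t:\ f(x^k-tg^k)\le f(x^k)-\alpha t\|g^k\|^2,\ t=2^{-i}H(\|g^k\|),\ i=0,1,\ldots\}, \tag{2}$$

which stays at $x^k$ if $g^k=0$. Throughout, the *cap* $H:(0,\infty)\to[1,\infty)$ is continuous and nonincreasing, and $\psi(\gamma):=\gamma H(\gamma)$ is strictly increasing with $\psi(0+)=0$. The main examples are $H_q(\gamma)=\max\{1,\gamma^{-q}\}$, $0\le q<1$.

For $H\equiv1$, this is Armijo's method (Ref. 1), and Kiwiel and Murty (Ref. 2) proved the following alternative:

**(KM)** Either $\{x^k\}$ converges to a stationary point, or $f$ has no minimizer, $\|x^k\|\to\infty$, and $f(x^k)\downarrow\inf f$.

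Their extension to other searches based on Armijo's test retains a constant bound on $t_k$. We determine how far this bound can be relaxed. Let

$$I_j=\int_0^1\gamma^{j-1}H(\gamma)^{j+1}\,d\gamma .$$

For $H=H_q$, we have $I_j<\infty$ exactly when $q<j/(j+1)$.

**Theorem 1.1. Admissible Caps.** Let $n\ge2$.

(a) (KM) holds for all quasiconvex $f\in C^1(\mathbb R^n)$ and all $x^0$ if and only if $I_1<\infty$. If $I_1=\infty$, then for some coercive pseudoconvex $f\in C^1(\mathbb R^2)$ and some $x^0$, the sequence $\{x^k\}$ is bounded and does not converge.

(b) Let $2\le r\le\infty$. (KM) holds for all quasiconvex $f\in C^r(\mathbb R^n)$ and all $x^0$ if and only if $I_2<\infty$. If $I_2=\infty$, then $\|x^k\|\to\infty$ for some pseudoconvex $f\in C^\infty(\mathbb R^2)$ that has minimizers, and some $x^0$.

Thus, derivatives beyond the second are of no help in general. They do help when the minimizers form a bounded set.

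**Theorem 1.2. Bounded Solution Sets.**

(a) (KM) holds if $f\in C^r$ is quasiconvex, $\arg\min f$ is bounded, $r\in\{1,\ldots,6\}$, and $I_r<\infty$.

(b) (KM) holds if $f\in C^\infty$ is quasiconvex, $\arg\min f$ is bounded, and $H=H_q$ with $q<1$.

(c) Let $r\ge1$ be an integer, and let $H=H_q$ with $r/(r+1)<q<1$. Then there are a dimension $n=n(r,q)$, a coercive pseudoconvex $f\in C^r(\mathbb R^n)$, and an $x^0$ such that $\{x^k\}$ is bounded and does not converge.

Besides Ref. 2 and the related Ref. 3, the closest work is that of Truong (Ref. 4). He introduced caps with $\gamma H(\gamma)\to0$, and obtained convergence of bounded sequences when there are at most countably many stationary points. Bolte and Pauwels (Ref. 5) showed that exact line searches can fail to converge on smooth convex functions; such steps need not pass Armijo's test. For analytic functions, the Łojasiewicz inequality gives convergence of bounded sequences without a cap (Ref. 6).

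Section 2 contains the convergence proofs and Section 3 the examples. Other line searches and the remaining cases are discussed in Section 4.

## 2. Global Convergence with Unbounded Stepsizes

We may assume that $g^k\ne0$ for all $k$. Below, $c$ and $C$ denote positive constants independent of $k$. Put

$$\gamma_k=\|g^k\|,\quad e^k=-g^k/\gamma_k,\quad s_k=\|x^{k+1}-x^k\|,\quad \Delta_k=f(x^k)-f(x^{k+1}),$$

and let $\omega=\psi^{-1}$. Since $s_k\le\psi(\gamma_k)$, (2) gives

$$\Delta_k\ge\alpha s_k\gamma_k\ge\alpha s_k\omega(s_k). \tag{3}$$

Quasiconvexity gives [Ref. 7, Theorem 9.1.4]

$$f(y)\le f(x^k)\ \Longrightarrow\ v_k(y):=\langle e^k,y-x^k\rangle\ge0. \tag{4}$$

Let $\bar f=\lim f(x^k)$ and $Y=\{y:f(y)\le\bar f\}$. This closed convex set contains all minimizers and all cluster points. If $Y=\emptyset$, the second case of (KM) holds. So assume that $Y\neq\emptyset$, and put $\delta_k=f(x^k)-\bar f>0$. Then $\sum\Delta_k<\infty$, and $s_k\to0$ by (3). For $y$ in the relative interior $\operatorname{ri}Y$, let

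$$K(y)=\{k:v_k(y)<s_k\}.$$

The first lemma refines the distance argument of Ref. 2.

**Lemma 2.1.** If $\sum_{k\in K(y)}s_k^2<\infty$ for each $y\in\operatorname{ri}Y$, then $\{x^k\}$ converges to a stationary point. This is the case if $\bar f>\inf f$.

*Proof.* We have

$$\|x^{k+1}-y\|^2-\|x^k-y\|^2=s_k^2-2s_kv_k(y).$$

The right side is at most $s_k^2$, and is negative for $k\notin K(y)$. Hence $\|x^k-y\|$ converges, and $\{x^k\}$ is bounded. Any two cluster points are equidistant from each point of $\operatorname{ri}Y$, and thus of $Y$. Since they lie in $Y$, they coincide.

If the limit $\bar x$ were not stationary, then $t_k=s_k/\gamma_k\to0$, so $2t_k$ would be rejected in (2) for large $k$. The mean-value theorem would then give $\|\nabla f(\bar x)\|^2\le\alpha\|\nabla f(\bar x)\|^2$, which is false.

If $\bar f>\inf f$, then $Y$ has interior points. If it contains the ball of radius $\rho$ about $y$, then $v_k(y)\ge\rho$ by (4), and $K(y)$ is finite. □

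In the rest of this section, we may therefore assume that $Y=\arg\min f$, and we fix $y\in\operatorname{ri}Y$. The next estimate is of a kind familiar from subgradient methods (Refs. 8–9).

**Lemma 2.2.** For $k\in K(y)$, we have $f(x^k)<f(y-s_ke^k)$. Moreover, for each $\bar x\in Y$ there is $C$ such that $f(x^k)<f(\bar x-Cs_ke)$ whenever $k\in K(y)$ and $\langle e,e^k\rangle\ge1/2$.

*Proof.* The first claim follows from (4), because $v_k(y-s_ke^k)<0$. For the second, write $y=\lambda\bar x+(1-\lambda)y'$ with $y'\in Y$ and $\lambda\in(0,1)$. As $v_k$ is affine and nonnegative on $Y$, we get $v_k(\bar x)<s_k/\lambda$. Hence $v_k(\bar x-Cs_ke)<0$ for $C=2/\lambda$. □

**Lemma 2.3.** If $I_j<\infty$ and $\delta_k\le Cs_k^j$ for all $k$ in a set $K$, then $\sum_{k\in K}s_k^2<\infty$.

*Proof.* By (3), $s_k^2\le H(\gamma_k)\Delta_k/\alpha$, so the indices with $\gamma_k>1$ contribute a finite sum. Consider the indices $k\in K$ with $2^{-i-1}<\gamma_k\le2^{-i}$. Their decreases $\Delta_k$ add up to at most the value of $\delta_k$ at the first of them, which is at most $C\psi(2^{-i})^j$. Summing over $i\ge0$, we bound the remaining contribution by

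$$C\sum_i2^{-ij}H(2^{-i-1})^{j+1}\le C'I_j.\qquad\square$$

**Proof of Sufficiency in Theorem 1.1.** For $k\in K(y)$, Lemma 2.2 gives $\delta_k<f(y-s_ke^k)-f(y)$. This is $O(s_k)$ if $f\in C^1$, and $O(s_k^2)$ if $f\in C^2$, since $\nabla f(y)=0$. Apply Lemmas 2.3 and 2.1. □

For Theorem 1.2, we must also control steps across a valley with a quartic profile. Let $\phi_k(t)=f(x^k+te^k)$.

**Lemma 2.4.** Let $f\in C^5$, and let $\{x^k\}$ be bounded. If $\phi_k^{(4)}(0)\ge c$ and $\delta_k\le Cs_k^4$ for all $k\in K$, then $\sum_{k\in K}s_k^2<\infty$.

*Proof.* As in Ref. 6, we telescope using

$$(\delta_k-\delta_l)/\delta_k^{7/8}\le8(\delta_k^{1/8}-\delta_l^{1/8}),\qquad l>k. \tag{5}$$

By (3) and (5), the steps with $\gamma_k\ge\delta_k^{7/8}$ have finite total length. Let $K'$ consist of the other indices of $K$. We may assume that $K'$ is infinite, and we denote by $k'$ the successor of $k$ in $K'$. Then

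$$\max\{\gamma_k,\gamma_{k'}\}\le\delta_k^{7/8}\le Cs_k^{7/2},\qquad k\in K'. \tag{6}$$

It suffices to show that $\delta_k-\delta_{k'}\ge cs_k^{11/2}$ on $K'$. Indeed, this gives $s_k^2\le C(\delta_k-\delta_{k'})/\delta_k^{7/8}$, and (5) applies. So suppose that $\delta_k-\delta_{k'}=o(s_k^{11/2})$ along a subsequence.

Put $A_k=\max_{1\le i\le4}|\phi_k^{(i)}(0)|s_k^i\ge cs_k^4$. By Taylor's formula, along a further subsequence, the functions $[\phi_k(s_kt)-\phi_k(0)]/A_k$ converge in $C^2$ on bounded intervals to a nonzero polynomial $P$ of degree at most four. This polynomial is quasiconvex on $\mathbb R$. By (6) and our supposition,

$$P(0)=P'(0)=P(1)=0.$$

If $P''(0)<0$, then $0$ is a strict local maximizer. If $P''(0)>0$, then $P$ is positive somewhere in $(0,1)$. Both contradict quasiconvexity. Hence $P(t)=b(t^4-t^3)$ with $b>0$. It follows that $A_k=O(s_k^4)$ and

$$\phi_k''(0)=o(s_k^2),\qquad \phi_k'(s_k)\ge cs_k^3. \tag{7}$$

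For each unit vector $h$, one of the values $f(x^k\pm s_kh)$ is at least $f(x^k)$. Taylor's formula and (6) therefore show that $B_k:=\nabla^2f(x^k)+Cs_kI$ is positive semidefinite for a suitable $C$. By (7),

$$\|B_ke^k\|^2\le\|B_k\|\langle B_ke^k,e^k\rangle=O(s_k).$$

Thus $\|\nabla^2f(x)e^k\|=O(s_k^{1/2})$ for $\|x-x^k\|\le2s_k$. By (7) again, $\langle\nabla f,e^k\rangle\ge cs_k^3$ on a ball of radius $c's_k^{5/2}$ about $x^{k+1}$.

For large $k$, (6) puts $x^{k'}$ outside this ball. The steps from $x^{k+1}$ up to the first exit from the ball have total length at least $c's_k^{5/2}$. By (3), they decrease $f$ by at least $\alpha cc's_k^{11/2}$, a contradiction. □

**Proof of Theorem 1.2(a).** The set $Y$ is compact. The sequence $\{x^k\}$ is bounded, since otherwise the nested closed convex sets $\{f\le f(x^k)\}$ would contain a common ray from $y$. Hence $\operatorname{dist}(x^k,Y)\to0$.

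By compactness and Lemma 2.1, it suffices to find, for each $\bar x\in Y$ and each unit vector $e$, a neighborhood $N$ of $(\bar x,e)$ such that $s_k^2$ is summable over

$$K=\{k\in K(y):(x^k,e^k)\in N\}.$$

The function $t\mapsto f(\bar x+te)-\bar f$ is nonnegative. Either it is $O(|t|^r)$, in which case we put $j=r$, or its first nonzero derivative at $0$ is positive and has even order $j<r$. Since $r\le6$, in the latter case $j\in\{2,4\}$. For small $N$, Lemma 2.2 gives $\delta_k\le Cs_k^j$ on $K$.

If $j=r$, apply Lemma 2.3. If $j=4<r$, shrink $N$ and apply Lemma 2.4. If $j=2<r$, shrink $N$ so that $\phi_k''\ge c$ on $[0,s_k]$ for large $k\in K$. Then $\phi_k(s_k)\le\phi_k(0)$ gives $\gamma_k\ge cs_k/2$, so $s_k^2=O(\Delta_k)$ by (3). □

**Proof of Theorem 1.2(b).** We use Yomdin's theorem (Refs. 10–11): if $P$ is a polynomial and $B$ is a ball of radius $\rho$, then $\{P(x):x\in B,\ \|\nabla P(x)\|\le\gamma\}$ is covered by intervals of length $\gamma\rho$ whose number depends only on $n$ and $\deg P$.

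Fix an integer $r>1+n/(1-q)$, and let $\gamma=2^{-i}$ and $\rho=\gamma^{1/(r-1)}$. As above, $\{x^k\}$ is bounded, so it is covered by $O(\rho^{-n})$ balls of radius $\rho$. On each ball, the Taylor polynomial of degree $r-1$ approximates $f$ within $O(\gamma\rho)$, and its gradient approximates $\nabla f$ within $O(\gamma)$. Hence the values $f(x^k)$ with $\gamma/2<\gamma_k\le\gamma$ lie in $O(\rho^{-n})$ intervals of length $\gamma\rho$.

By (3), the corresponding steps for one interval, except the last, have total length at most $2\rho/\alpha$. Each step, including the last, has length at most $\gamma^{1-q}$. Therefore

$$\sum_{\gamma/2<\gamma_k\le\gamma}s_k^2=O(\gamma^{1-q-n/(r-1)}),$$

which is summable in $i$. Since $s_k^2\le\Delta_k/\alpha$ when $\gamma_k>1$, Lemma 2.1 applies. □

## 3. Counterexamples

A sequence $\{x^k\}$ with step lengths $s_k>0$ is generated by (1)–(2), with every first trial accepted, if

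$$\nabla f(x^k)=\omega(s_k)\frac{x^k-x^{k+1}}{s_k},\qquad f(x^k)-f(x^{k+1})\ge\alpha s_k\omega(s_k). \tag{8}$$

In each example, we first construct a sequence that crosses the valley of a convex function $\Phi$ along negative gradients and drifts along the valley. We then change the gradient norms at the iterates to $\omega(s_k)$. We write $x=(u,z)$, where $u\in\mathbb R$ is the coordinate along the valley. Finitely many initial terms may always be discarded.

Convex functions will be extended as follows. Let $|\cdot|_*$ be a smooth convex function equal to $|\cdot|$ outside $(-1,1)$. Then $M(a,b)=(a+b+|a-b|_*)/2$ is convex, is nondecreasing in each argument, and is at least $\max\{a,b\}$. Let $\Phi\ge0$ be convex and continuous on a closed convex set $\Omega$. Let $W$ be smooth and convex, with $W>\Phi+1$ on $\partial\Omega$ and $W>0$ outside $\Omega$. The *extension of $\Phi$ by $W$* equals $M(\Phi,W)$ on $\Omega$ and $W$ elsewhere. It is convex, nonnegative, and as smooth as $\Phi$, and it equals $\Phi$ where $W\le-1$.

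Call $m:\mathbb R\to[-1,1]$ a *switch* if it is smooth, each of its derivatives is bounded, and $|m'|,|m''|\le1$.

**Lemma 3.1.** Let $G$ be positively homogeneous of degree $p>1$. Off the origin, let it be positive and smooth, with positive definite Hessian. For a switch $m$, put

$$\Phi(u,z)=G(z)\big[1+\epsilon\,(u-m(\log G(z)))^2\big],\qquad\Phi(u,0)=0. \tag{9}$$

For all $\epsilon>0$ below a bound depending only on $G$:

(i) For every $a>0$, the Hessian of $(u,\zeta)\mapsto a^{-p}\Phi(u,a\zeta)$ is at least $(\epsilon/2)I$ where $|u|\le2$ and $1/2\le G(\zeta)\le2$.

(ii) Near $\{|u|\le1,\|z\|\le1\}$, $\Phi$ agrees with a nonnegative coercive convex function. This function is $C^r$ for all integers $r<p$, and has a Lipschitz gradient if $p=2$.

*Proof.* The $uu$, $u\zeta$, and $\zeta\zeta$ blocks of the Hessian in (i) are $2\epsilon G(\zeta)$, $O(\epsilon)$, and $\nabla^2G(\zeta)+O(\epsilon)$, uniformly in $a$ and $m$. Taking the Schur complement gives (i).

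The derivatives of $\Phi$ of order $i$ are $O(\|z\|^{p-i})$ on bounded sets, which gives the stated smoothness. In particular, $\Phi$ is $C^1$, so by (i) it is convex on $\Omega=\{\|x\|\le2\}$. Extend it by $W=C(\|x\|^2-3)$ with $C$ large. □

**Lemma 3.2.** Let $L_k\downarrow-\infty$, $w_k>0$, and $\sum w_k=\infty$. There is a switch $m$ such that both $1$ and $-1$ are cluster points of every sequence in $[-1,1]$ satisfying

$$u^{k+1}=u^k-\theta_k\,(u^k-m(L_k')),\qquad w_k\le\theta_k\le1,\quad|L_k'-L_k|\le1. \tag{10}$$

*Proof.* Choose successive finite blocks $B_i$ of consecutive indices with $\sum_{B_i}w_k\ge i$. If the blocks are far enough apart, some switch equals $(-1)^i$ within distance $1$ of $\{L_k:k\in B_i\}$. At the end of $B_i$, the distance of the sequence from $(-1)^i$ is at most $2e^{-i}$. □

The next lemma shortens gradients locally and keeps the sublevel sets convex. Let

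$$F(w,t)=\operatorname{arsinh}(e^{-t}\sinh w).$$

Each derivative of $F$ of positive order is bounded on $\{t\ge0\}$. Indeed, every derivative of $A=e^{-t}\sinh w$ has modulus at most $(1+A^2)^{1/2}$, while $\operatorname{arsinh}^{(i)}(A)=O((1+A^2)^{-i/2})$.

**Lemma 3.3.** Let $\Phi$ be convex with minimum $0$. Let $\chi_k:\mathbb R^n\to[0,1]$ be smooth functions, equal to $1$ near $x^k$, with disjoint compact supports that accumulate only at zeros of $\Phi$, if at all. Suppose that $\Phi$ is smooth and positive near each support. Let $\Lambda_k\ge0$ and $\eta_k>0$ satisfy, on $\operatorname{supp}\chi_k$,

$$\langle\nabla^2\Phi\,h,h\rangle\ge\eta_k\big[\Lambda_k|\langle\nabla^2\chi_kh,h\rangle|+\Lambda_k^2\langle\nabla\chi_k,h\rangle^2\big]\quad\text{for all }h. \tag{11}$$

Put $f=\Phi$ outside the supports, and

$$f=\Phi(x^k)+\eta_kF\big([\Phi-\Phi(x^k)]/\eta_k,\ \Lambda_k\chi_k\big)\quad\text{on }\operatorname{supp}\chi_k. \tag{12}$$

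Then $f$ is smooth near each support, $f(x^k)=\Phi(x^k)$, and $\nabla f(x^k)=e^{-\Lambda_k}\nabla\Phi(x^k)$. Moreover, $f$ has the same minimizers as $\Phi$, and is pseudoconvex if it is $C^1$.

*Proof.* The first claims follow from $F(w,0)=w$, $F(0,t)=0$, and $F_w(0,t)=e^{-t}$. The value (12) lies between $\Phi$ and $\Phi(x^k)$, so the minimizers are unchanged.

Fix $v>0$, and put

$$R_k(t)=\operatorname{arsinh}\big(e^t\sinh([v-\Phi(x^k)]/\eta_k)\big),\qquad\Psi=\Phi-\sum_k\eta_k[R_k(\Lambda_k\chi_k)-R_k(0)].$$

Since $R_k'=\tanh R_k$, we have $|R_k'|,|R_k''|\le1$. By (11), truncating the sum at any index gives a convex function, so $\Psi$ is convex.

Solving (12) for $\Phi$ shows that $f-v$ and $\Psi-v$ have the same sign everywhere. It also shows that $\nabla f$ is a positive multiple of $\nabla\Psi$ where $f=v$. Thus $f(x')<f(x)=v$ implies $\Psi(x')<\Psi(x)$, and hence $\langle\nabla f(x),x'-x\rangle<0$. □

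**Lemma 3.4.** If $I_j=\infty$, there is a strictly decreasing sequence $\lambda_k\to0$ with

$$\sum\lambda_k^2=\infty,\qquad\lambda_k\,\omega(3\lambda_k)=o(\lambda_k^j-\lambda_{k+1}^j). \tag{13}$$

*Proof.* By Tonelli's theorem,

$$I_j=\int_0^1\psi(\gamma)^{j+1}\gamma^{-2}d\gamma=(j+1)\int_0^{\psi(1)}s^j\,[1/\omega(s)-1]\,ds.$$

Hence $\sum b_i=\infty$, where $a_i=2^{-i}$ and $b_i=a_i^{j+1}/\omega(3a_i)$. Choose $\epsilon_i\downarrow0$ with $\sum\epsilon_ib_i=\infty$, and let $n_i=\lfloor\epsilon_ib_i/a_i^2\rfloor$. Let $\{\lambda_k\}$ list the numbers $a_i(1-l/(2n_i))$, $0\le l<n_i$, in decreasing order. Then $\sum\lambda_k^2\ge\sum n_ia_i^2/4=\infty$. For $\lambda_k\in(a_i/2,a_i]$,

$$\lambda_k^j-\lambda_{k+1}^j\ge2^{-j}a_i^j/n_i\ge2^{-j}a_i\,\omega(3a_i)/\epsilon_i.\qquad\square$$

**Proof of Necessity in Theorem 1.1.** It suffices to take $n=2$, since dummy variables can be added. Take $\lambda_k\le1/12$ from Lemma 3.4, with $j=1$ in case (a) and $j=2$ in case (b).

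In case (a), let $\Phi$ be the convex function of Lemma 3.1(ii) for $G(z)=z^2$ and a small $\epsilon\le1/8$. Take the switch from Lemma 3.2 with $L_k=\log\lambda_k^2$ and $w_k=\epsilon\lambda_k^2/4$. Let $D=[-1,1]^2$.

In case (b), start from $z^2(1+e^{-u})$. Its Hessian is positive definite for $u>0$, $z\ne0$, the determinant being $2z^2e^{-u}(1-e^{-u})$. Let $\Phi$ be its extension from $\Omega=\{u\ge1,|z|\le2\}$ by $W=10(z^2+e^{4-2u}-3)$. Let $D=\{u\ge2,|z|\le1\}$.

In both cases, at points of $D$ with $z\ne0$,

$$z^2\le\Phi\le2z^2,\qquad1\le\Phi_z/z\le4,\qquad|\Phi_u|\le z^2. \tag{14}$$

Choose $x^0\in D$ with $\Phi(x^0)=\lambda_0^2$. Suppose that $x^k\in D$ and $\Phi(x^k)=\lambda_k^2$. The point $x^k-\sigma\nabla\Phi(x^k)$ stays in $D$ for $0\le\sigma\le3$. Indeed, its second coordinate has modulus at most $12\lambda_k$, while its first moves part of the way toward a point of $[-1,1]$ in case (a), and increases in case (b).

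By (14), this point crosses the axis $z=0$ and then reaches the level $\Phi=\lambda_{k+1}^2$ at some $\sigma=\sigma_k\in[1/4,3]$. Let that point be $x^{k+1}$. Then $s_k\le2\lambda_k+3\lambda_k^2\le3\lambda_k$.

(a) The coordinates $u^k$ obey (10) with $\theta_k=2\epsilon\sigma_k(z^k)^2$ and $L_k'=\log(z^k)^2$. So $\{x^k\}$ is bounded and does not converge. Fix $\beta\ge\alpha$. By (13)–(14), the positive numbers

$$\frac{\omega(s_k)}{\|\nabla\sqrt\Phi(x^k)\|}\qquad\text{and}\qquad\frac{\beta s_k\omega(s_k)}{\lambda_k-\lambda_{k+1}}$$

tend to $0$. Hence there is a continuous positive function $\mu$ on $(0,\infty)$, with $\mu(0+)=0$ and constant beyond $\lambda_0$, whose value at $\lambda_k$ is the first number and whose mean over $[\lambda_{k+1},\lambda_k]$ is the second. Put

$$f(x)=\int_0^{\sqrt{\Phi(x)}}\mu(\lambda)\,d\lambda .$$

Since $\Phi\ge0$ has a Lipschitz gradient, $\sqrt\Phi$ is Lipschitz. Together with $\mu(0+)=0$, this shows that $f\in C^1$. The function $f$ is coercive, and it is pseudoconvex because $\Phi$ is convex and $\mu>0$. It satisfies (8) by construction.

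(b) Here $u^{k+1}-u^k\ge\lambda_k^2e^{-u^k}/8$, so $u^k\to\infty$ by (13). Also by (13), for large $k$,

$$\lambda_k^2-\lambda_{k+1}^2\ge s_k\omega(s_k),\qquad\Lambda_k:=\log\big(\|\nabla\Phi(x^k)\|/\omega(s_k)\big)\ge0.$$

Choose $\chi_k$ supported in small disjoint discs about the $x^k$ on which $\Phi>0$ and $\nabla^2\Phi$ is positive definite. Then choose $\eta_k$ so small that (11) holds. The discs form a locally finite family, so Lemma 3.3 gives a pseudoconvex $f\in C^\infty$ that has minimizers and satisfies (8). □

For Theorem 1.2(c), the modifications (12) accumulate and must be small in $C^r$. This requires iterates that are far apart relative to the width of the valley. We obtain them from a convex body whose normal chords translate a torus of high dimension. The construction of the body is a special case of a result of Ghomi (Ref. 12); we include the short argument.

**Lemma 3.5.** Let $d\ge1$ and $p>1$. There are a function $G$ on $\mathbb R^{4d}$ as in Lemma 3.1, a smooth embedding $\Gamma$ of the torus $(\mathbb R/2\pi\mathbb Z)^d$ in $\{G=1\}$, and a vector $\tau$ such that:

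(i) $\nabla G(\Gamma(\vartheta))$ is a positive multiple of $\nu(\vartheta):=\Gamma(\vartheta)-\Gamma(\vartheta+\tau)$ for all $\vartheta$;

(ii) $\|\Gamma(k\tau)-\Gamma(l\tau)\|\ge c|k-l|^{-2/d}$ for all integers $k\ne l$.

*Proof.* By the Borel–Cantelli lemma, almost every $\tau\in(\pi/2,\pi)^d$ satisfies $\operatorname{dist}(k\tau,2\pi\mathbb Z^d)\ge c(\tau)k^{-2/d}$ for all $k\ge1$. Fix such a $\tau$, put $b_l=-1/(4\cos\tau_l)>0$, and define

$$\Gamma(\vartheta)=\big(e^{i\vartheta_l},\ \sqrt{b_l}\,e^{2i\vartheta_l}\big)_{l=1}^d\in\mathbb C^{2d}=\mathbb R^{4d}.$$

Then (ii) holds. Also $\langle\Gamma(\vartheta),\Gamma(\vartheta+\varphi)\rangle=\kappa(\varphi)$, where

$$\kappa(\varphi)=\sum_l(\cos\varphi_l+b_l\cos2\varphi_l).$$

By the choice of $b_l$, the function $\kappa$ attains its minimum at $\tau$. So, for $\vartheta'=\vartheta+\varphi$,

$$\langle\nu(\vartheta),\Gamma(\vartheta')-\Gamma(\vartheta)\rangle=\kappa(\varphi)-\kappa(0)+\kappa(\tau)-\kappa(\varphi-\tau)\le-\tfrac12\|\Gamma(\vartheta')-\Gamma(\vartheta)\|^2.$$

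Consider the strongly convex function

$$Q_0(z)=\max_\vartheta\big[\langle\nu(\vartheta),z-\Gamma(\vartheta)\rangle+\tfrac14\|z-\Gamma(\vartheta)\|^2\big].$$

At $z=\Gamma(\vartheta')$, the maximum is $0$, is attained only at $\vartheta'$, and is nondegenerate. By the implicit function theorem, $Q_0$ is smooth near the torus, and $\nabla Q_0(\Gamma(\vartheta))=\nu(\vartheta)$.

Let $\chi$ be a smooth cutoff that is supported where $Q_0$ is smooth and equals $1$ near the torus. For a sufficiently fine mollification $\tilde Q_0$ of $Q_0$, the function $Q=\chi Q_0+(1-\chi)\tilde Q_0$ is smooth and strongly convex. The origin is the barycenter of the torus, so $Q(0)<0$. Thus $\{Q\le0\}$ is a smooth convex body with positive curvature and with the origin in its interior. Let $G$ be the $p$th power of its gauge. □

**Proof of Theorem 1.2(c).** Choose $p$ and an integer $d\ge4$ with

$$r<p<q/(1-q),\qquad d>18r/(p-r),$$

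and let $n=4d+1$. Take $G,\Gamma,\tau$ from Lemma 3.5, and $\Phi$ from Lemma 3.1(ii). For large $k$, put

$$a_k=k^{-1/2},\qquad z^k=a_k\Gamma(k\tau),\qquad x^k=(u^k,z^k),$$

where $u^k$ starts from $0$ and is defined recursively as follows.

By (9), $\nabla_z\Phi(x^k)$ equals $\nabla G(z^k)$ times a scalar $1+O(\epsilon)$. So, for small $\epsilon$, there is $\sigma_k>0$ with

$$\sigma_k\nabla_z\Phi(x^k)=a_k\nu(k\tau),\qquad ca_k^{2-p}\le\sigma_k\le Ca_k^{2-p},$$

where $c$ and $C$ do not depend on $\epsilon$ or on the switch. Put $u^{k+1}=u^k-\sigma_k\Phi_u(x^k)$. This is (10) with $L_k'=L_k=p\log a_k$ and $\theta_k=2\epsilon\sigma_ka_k^p\in[2c\epsilon/k,2C\epsilon/k]$. Thus $|u^k|\le1$. We choose the switch by Lemma 3.2, so that $\{x^k\}$ does not converge.

The step lengths satisfy $ca_k\le s_k\le Ca_k$. From $x^k$ to $x^{k+1}$, $\log G$ decreases by $(p/2)\log(1+1/k)$, while the logarithm of the bracket in (9) changes by $O(\epsilon/k)$. Since $\omega(s)=s^{1/(1-q)}$ for $s\le1$, we get, for small $\epsilon$ and large $k$,

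$$\Phi(x^k)-\Phi(x^{k+1})\ge ca_k^{p+2}\ge s_k^{2+q/(1-q)}=s_k\omega(s_k). \tag{15}$$

Near $x^k$, use the variables $\xi=(u,z/a_k)$. Let $\chi_k$ be a fixed bump function, rescaled to the $\xi$-ball of radius $\rho_k=k^{-3/d}$ about $x^k$. If the supports of $\chi_k$ and $\chi_l$ meet for large $k<l$, then $a_l/a_k=1+O(\rho_k)$. In that case $l\le2k$ and $\|\Gamma(k\tau)-\Gamma(l\tau)\|=O(\rho_k)$, contrary to Lemma 3.5(ii). So the supports are eventually disjoint, and they accumulate only at zeros of $\Phi$.

We first correct the directions of the gradients. Put

$$b^k=\frac{a_k-a_{k+1}}{\sigma_k}\,\Gamma((k+1)\tau),\qquad\Phi_1=\Phi+\sum_k\chi_k\,\langle b^k,z-z^k\rangle .$$

Then

$$\Phi_1(x^k)=\Phi(x^k),\qquad x^{k+1}=x^k-\sigma_k\nabla\Phi_1(x^k).$$

The $\xi$-derivatives of order $i$ of the $k$th added term are $O(a_k^pk^{-1}\rho_k^{1-i})$. Since $k\rho_k\to\infty$, Lemma 3.1(i) shows that, for large $k$, the $\xi$-Hessian of $\Phi_1$ is at least $(\epsilon/4)a_k^pI$ on $\operatorname{supp}\chi_k$. Also $\Phi_1>0$ there. Hence, if the sum starts late enough, $\Phi_1$ is convex and has the same minimizers as $\Phi$.

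We next correct the lengths of the gradients. Put

$$\Lambda_k=\log\big(\|\nabla\Phi_1(x^k)\|/\omega(s_k)\big),\qquad\eta_k=a_k^p\rho_k^3 .$$

As $\|\nabla\Phi_1(x^k)\|=s_k/\sigma_k$ is of order $a_k^{p-1}$, we have $0\le\Lambda_k=O(\log k)$ for large $k$. Condition (11) is invariant under linear changes of variables. In the variables $\xi$, its right side is $O(a_k^p\rho_k\log^2k)\|h\|^2$, so it holds for $\Phi_1$ and large $k$. Let $f$ be obtained from $\Phi_1$ by Lemma 3.3. It is coercive, and it satisfies (8) by (15).

It remains to check that $f\in C^r$. The $\xi$-derivatives of order $i\ge1$ of both arguments of $F$ in (12) are $O(\rho_k^{-3i})$, and the derivatives of $F$ are bounded. Therefore, on $\operatorname{supp}\chi_k$, the function $f-\Phi$ and its $x$-derivatives up to order $r$ are

$$O(a_k^{p-r}\rho_k^{-3r})=O(k^{-(p-r)/2+9r/d})\to0 .$$

Thus $f-\Phi$ is a sum of smooth functions with disjoint compact supports whose $C^r$ norms tend to $0$. The sum converges in $C^r$. Hence $f\in C^r$, and $f$ is pseudoconvex by Lemma 3.3. □

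## 4. Discussion of Other Line Searches

First, Section 2 uses backtracking only to show that the limit is stationary. Its results therefore hold for any stepsizes $t_k\le H(\|g^k\|)$ that pass Armijo's test, provided that the search excludes nonstationary limits. In particular, for such searches the constant bound $t_{\max}$ of Ref. 2, Section 3, may be replaced by $t_{\max}H_q(\|g^k\|)$ with any $q<1/2$, under the same hypotheses on $f$. For the sufficiency in Theorem 1.1(b), a locally Lipschitz gradient is enough.

Second, the conditions of Goldstein and Wolfe do not replace the cap. In the example for Theorem 1.1(a), each decrease equals $\beta t_k\|g^k\|^2$, where $\beta\ge\alpha$ can be prescribed. Moreover, $\langle g^{k+1},g^k\rangle<0$ by (14). So, for any given parameters, a suitable $\beta$ makes all steps of this nonconvergent sequence acceptable to a Goldstein search, or to a weak Wolfe search.

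Third, Theorem 1.1 settles every cap in our class, but Theorem 1.2 leaves some cases open. For bounded solution sets, we have not decided the endpoint $q=r/(r+1)$ when $2\le r\le6$. For $7\le r<\infty$, we have shown only that the critical dimension-free exponent lies between $6/7$ and $r/(r+1)$. The argument of Lemma 2.4 stops at degree four, because the quasiconvex sextic $(t^2-1)^3$ is stationary at both ends of a level chord. Finally, the dimension in our proof of Theorem 1.2(c) grows as $q\downarrow r/(r+1)$, so for $r\ge2$ the critical exponent in a fixed dimension may be larger.
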